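# Failure of the Nelder-Mead Simplex Algorithm on Smooth Strictly Convex Functions in Two Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagarias, Reeds, Wright and Wright asked whether the Nelder-Mead algorithm must converge to the minimizer of a smooth strictly convex function of two variables. McKinnon's counterexamples have at most three continuous derivatives, and their mechanism cannot work with four. We show that the answer is no. We construct a $C^\infty$ strictly convex function with bounded level sets, and a starting triangle, for which the algorithm with standard coefficients converges to a nonstationary point. As in McKinnon's examples, the Hessian is singular at that point. We then construct a single function in the same class for which the algorithm, in exact arithmetic, fails to approach the minimum value from every nondegenerate starting triangle with rational vertices.

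## 1. Introduction

The Nelder-Mead algorithm [7] minimizes a function by comparing its values at the vertices of a moving simplex. After sixty years of use, the effect of smoothness on its convergence is still poorly understood, even in the plane.

Lagarias, Reeds, Wright and Wright [5] studied strictly convex functions with bounded level sets. For the standard coefficients they proved convergence to the minimizer in dimension 1. In dimension 2 they proved that the vertex values have a common limit and that the diameters tend to zero. McKinnon [6] showed that this limit can exceed the minimum. In his examples the best vertex stays fixed and every move is an inside contraction. He also showed that this behavior is impossible for functions with more than three continuous derivatives. It was therefore natural to ask, as [5, §1] does, whether smoothness restores convergence for strictly convex functions of two variables.

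Lagarias, Poonen and Wright [4] later proved convergence in the plane when expansion steps are forbidden and the function is $C^2$ with positive definite Hessian and bounded level sets. Galántai [2] studied convergence and failure through infinite matrix products. Kelley [3] and Tseng [8] analyzed modified methods with stronger descent requirements. To our knowledge the question in [5] has remained open.

Let $\mathcal S$ be the class of $C^\infty$ strictly convex functions on $\mathbb R^2$ with bounded level sets. We prove two results for the standard algorithm in exact arithmetic.

1. For some $f\in\mathcal S$ and some nondegenerate starting triangle, the triangles converge to a point where $\nabla f\neq0$. The $k$th triangle has diameter of order $k^{-2}$ and exponentially small area (Theorem 4.1).

2. For every countable family of nondegenerate triangles, there is one $f\in\mathcal S$ for which every run started in the family has limiting value strictly above $\min f$ (Theorem 5.1).

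Result 1 also shows that the linear rate at which diameters decrease in dimension 1 [5, Theorem 4.2] does not extend to dimension 2. Result 2 applies to all triangles with rational vertices, so failure can occur from a dense set of starting triangles. The gap above the minimum depends on the triangle, and we make no claim about sets of positive measure. Neither result settles the case of an everywhere positive definite Hessian.

The example in Result 1 uses infinitely many expansions. A long sequence of expansions lengthens the triangle and aligns it with a line. Bending the function then makes that line slope very gently uphill. The triangle collapses against the bend, turns, and leaves along a line that slopes gently downhill. This restores the initial situation with a much smaller slope and a width that we can control. Repeating the process, we make the bends decrease exponentially while their separations decrease only polynomially. They can then be rounded off to give a $C^\infty$ function.

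The first part of each collapse uses McKinnon's recurrence. Measuring width and height separately follows [4]. For Result 2 we modify a function on nested level sets and flatten it at its minimizer, in the spirit of the smooth convex counterexamples of Bolte and Pauwels [1].

Section 2 states the algorithm, and Section 3 analyzes two families of move sequences. Sections 4 and 5 prove the two theorems. Section 6 lists open questions.

## 2. The Nelder-Mead Algorithm

### 2.1. Statement of the algorithm

An iteration starts with a nondegenerate triangle whose vertices $\mathbf p_1,\mathbf p_2,\mathbf p_3$ have values $f_1\le f_2\le f_3$. Put $\bar{\mathbf p}=(\mathbf p_1+\mathbf p_2)/2$. The points
$$\bar{\mathbf p}+\tau(\bar{\mathbf p}-\mathbf p_3),\qquad \tau=1,\ 2,\ \tfrac12,\ -\tfrac12,$$
are the *reflection* point $\mathbf r$, the *expansion* point $\mathbf e$, and the *outside* and *inside contraction* points $\mathbf o$ and $\mathbf i$. Their values are $f_r,f_e,f_o,f_i$. The worst vertex $\mathbf p_3$ is replaced as follows.

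- If $f_r<f_1$, use $\mathbf e$ when $f_e<f_r$, and $\mathbf r$ otherwise.
- If $f_1\le f_r<f_2$, use $\mathbf r$.
- If $f_2\le f_r<f_3$, use $\mathbf o$, provided $f_o\le f_r$.
- If $f_3\le f_r$, use $\mathbf i$, provided $f_i<f_3$.

If a proviso fails, the triangle is shrunk toward $\mathbf p_1$. Ties are broken as in [5], with any fixed rule for the initial ordering.

We use three results from [5].

- The algorithm is invariant under affine changes of variables (Lemma 3.2).
- On a strictly convex function it never shrinks (Lemma 3.5). Thus each of $f_1,f_2,f_3$ is nonincreasing along a run.
- If $f$ is strictly convex on $\mathbb R^2$ with bounded level sets and the best vertex never changes, then the triangles converge to that vertex (Lemma 5.1).

### 2.2. Strict runs and notation

An iteration is *strict* if $f_1<f_2<f_3$ and the appropriate line below holds:
$$
\begin{array}{ll}
\text{expansion:}& f_e<f_r<f_1;\\
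\text{reflection:}& f_r<f_2,\quad \max(f_1,f_r)<f_e;\\
\text{outside contraction:}& f_2<f_r<f_3,\quad f_o<f_r;\\
\text{inside contraction:}& f_i<f_3<f_r.
\end{array}\tag{2.1}
$$
Each line forces the named move. A run is strict if all its iterations are. It *uses* the points that appear in these inequalities. The *slack* of a finite strict run is the smallest difference between the two sides of any of its inequalities.

We regard the coordinates $x,y$ as functions on $\mathbb R^2$, and write $t_+=\max(t,0)$. A *height function* has the form $\ell=y+\kappa x+\text{const}$. When $\ell$ is applied to a difference of points, we mean its linear part.

The *width* $w$ and *height* $h$ of a triangle are the oscillations of $x$ and $\ell$ on it. Its area is at most $wh/2$. A move multiplies the area by $|\tau|$, and multiplies each of $w$ and $h$ by a factor in $[\frac12,2]$.

## 3. Two Families of Nelder-Mead Moves

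### 3.1. Consecutive expansions

Suppose that $\ell(\mathbf q_0)>\ell(\mathbf q_1)>\ell(\mathbf q_2)$. With objective $\ell$, every iteration is a strict expansion. The successive triangles are $(\mathbf q_n,\mathbf q_{n+1},\mathbf q_{n+2})$, where the differences $\mathbf u_n=\mathbf q_{n+1}-\mathbf q_n$ satisfy
$$\mathbf u_{n+2}=\tfrac12\mathbf u_{n+1}+2\mathbf u_n.\tag{3.1}$$
The characteristic roots are
$$\lambda=\frac{1+\sqrt{33}}4=1.686\ldots,\qquad \lambda'=\frac{1-\sqrt{33}}4=-1.186\ldots.$$
At iteration $n$ we have
$$\mathbf r=\mathbf q_{n+2}+\mathbf u_n,\qquad \mathbf e=\mathbf r+\mathbf u_n+\tfrac12\mathbf u_{n+1},\tag{3.2}$$
and $\mathbf r$ lies in the next triangle.

Write $x_n=x(\mathbf q_n)$. We call $(\mathbf q_0,\mathbf q_1,\mathbf q_2)$ a *launch triangle* for $\ell$ if it is nondegenerate and
$$x_1\ge x_0,\qquad x_1+11x_2\ge12x_0.$$
We call it *regular* for $\ell$ if $x(\mathbf u_0)>0$ and
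$$s_x:=\frac{x(\mathbf u_1)}{x(\mathbf u_0)}\in[\tfrac32,2],\qquad s_\ell:=\frac{\ell(\mathbf u_1)}{\ell(\mathbf u_0)}\in[\tfrac34,\tfrac54]\cup[\tfrac52,\tfrac72].$$
A regular triangle is a launch triangle. Its *size* is $d=x(\mathbf u_0)$, its *slope* is $\sigma=-\ell(\mathbf u_0)/d$, and its area is $\sigma d^2|s_x-s_\ell|/2$. It is *central* if $s_x\in[\frac85,\frac95]$ and $s_\ell\in\{1,3\}$. All triangles sufficiently near a central one are regular.

**Lemma 3.1. (Return to a regular triangle.)** *There are absolute constants $n_0$ and $C_1\ge1$ with the following property. Let $\Delta$ be a launch triangle for $\ell$, of width $w$ and height $h$, and let $n\ge n_0$. Then there are $\kappa>0$ and $\xi<x_n$ such that:*

*(1) For $\ell+\kappa(x-\xi)_+$, the first $n$ iterations are strict expansions. The points used satisfy $\min_\Delta x\le x\le x_{n+2}$.*

*(2) The resulting triangle is central for $\ell'=\ell+\kappa(x-\xi)$.*

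*(3) We have $\xi\ge\max_\Delta x+\lambda^nw/C_1$, and the new size and slope satisfy*
$$\lambda^nw/C_1\le d'\le C_1\lambda^nw,\qquad \kappa+\sigma'=-\frac{\ell(\mathbf u_n)}{x(\mathbf u_n)}\le C_1\frac hw.$$

*For fixed $\Delta$, we have $\sigma'\to0$ as $n\to\infty$.*

**Proof.** Take $x_0=0$. The numbers $t_m=x_{m+2}-x_m$ satisfy (3.1), and the launch inequalities give
$$t_1=\tfrac12(x_1+3x_2)\ge w/3,\qquad t_2=\tfrac14(x_1+11x_2)\ge0.$$
Thus $t_m\ge0$ for all $m\ge1$, and no vertex lies to the left of $\Delta$.

Write $x(\mathbf u_m)=A\lambda^m+A'\lambda'^m$. Both coefficients are $O(w)$, and
$$A\lambda(1+\lambda)(\lambda-\lambda')=t_2-\lambda't_1\ge w/3.$$
Similarly, both coefficients of $-\ell(\mathbf u_m)$ are $O(h)$. The dominant one is at least a fixed multiple of $h$, because the first two terms are positive and sum to $h$. These estimates are uniform in $\Delta$.

For $n\ge n_0$ it follows that $x(\mathbf u_m)>0$ when $m\ge n-3$, and that $x_{n-1}$ exceeds all earlier $x_m$. Also, both $x(\mathbf u_{n+1})/x(\mathbf u_n)$ and $\ell(\mathbf u_{n+1})/\ell(\mathbf u_n)$ lie in $[\frac85,\frac95]$. These two ratios differ, by nondegeneracy.

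Choose $\xi\in(x_{n-1},x_n)$. Increase $\kappa$ from zero toward the first value at which $\ell'(\mathbf u_n)$ or $\ell'(\mathbf u_{n+1})$ vanishes. The ratio $\ell'(\mathbf u_{n+1})/\ell'(\mathbf u_n)$ tends to $0$ or $\infty$, so we can stop when it equals $1$ or $3$. This gives (2), and the preceding estimates give (3).

Running (3.1) backward shows that $-\ell'(\mathbf u_{n+1}),\dots,-\ell'(\mathbf u_{n-3})$ is a positive multiple of
$$(1,\,1,\,\tfrac14,\,\tfrac7{16},\,\tfrac1{64})\quad\text{or}\quad(3,\,1,\,\tfrac54,\,\tfrac3{16},\,\tfrac{37}{64}).$$
The objective equals $\ell'+\kappa(\xi-x)_+$, so it decreases strictly along each of these five vectors. By (3.2), the last three iterations are strict expansions. Earlier iterations use only points to the left of $\xi$. This proves (1).

Finally, the area grows like $2^n$, whereas $d'^2$ grows like $\lambda^{2n}$. Since $\lambda^2>2$, we have $\sigma'\to0$. ∎

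### 3.2. Collapse against a wall

A *wall path* for $\ell$ is a finite sequence of triangles joined by expansions, reflections and inside contractions. Each triangle must have distinct vertex heights, and its vertices are ordered by $\ell$. At a reflection we call $\mathbf e$ *blocked*, and at an inside contraction we call $\mathbf r$ blocked. The *wall* is the smallest $x$-coordinate $\xi$ of any vertex in the path. In Section 4 we will realize such paths by penalizing points to the left of the wall.

A triangle $(F,\,F+\mathbf a,\,F+\mathbf a+\mathbf b)$ is *ascending*, with *base* $F$ and *gaps* $(\mathbf a,\mathbf b)$, if
$$x(\mathbf a),\,x(\mathbf b)\ge0,\qquad \ell(\mathbf a),\,\ell(\mathbf b)>0.$$
For such a triangle,
$$\mathbf r=F-\mathbf b,\qquad \mathbf e=F-2\mathbf b-\tfrac12\mathbf a.\tag{3.3}$$
A reflection interchanges the gaps and moves the base left by $x(\mathbf b)$, which we call its *length*. An inside contraction keeps $F$ and gives the gaps
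$$(\mathbf a,\ \tfrac12\mathbf b-\tfrac14\mathbf a),\tag{3.4}$$
or, with the other two vertices listed in the opposite order,
$$(\tfrac34\mathbf a+\tfrac12\mathbf b,\ \tfrac14\mathbf a-\tfrac12\mathbf b).\tag{3.5}$$

The next lemma is the main step. It shows that a triangle can become arbitrarily small and still escape, with constants that do not depend on how small it becomes.

**Lemma 3.2. (Escape from a wall.)** *Let $\Delta$ be a nondegenerate ascending triangle with base $F$. Suppose that $x(\mathbf b)/x(\mathbf a)$ and $\ell(\mathbf b)/\ell(\mathbf a)$ lie in $[0.55,0.65]$, and that $\ell(\mathbf a),\ell(\mathbf b)$ are linearly independent over $\mathbb Q$. Put $S=\ell(\mathbf a)/x(\mathbf a)$. For every sufficiently large $j$ there is a wall path from $\Delta$ to a launch triangle such that:*

*(1) Every triangle satisfies $h\le1000Sw$. Its blocked point $\mathbf z$, if any, satisfies $\xi-x(\mathbf z)\ge w/2050$.*

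*(2) The first $j$ moves are inside contractions. The subsequent triangles lie in a disc about $F$ whose radius tends to zero as $j\to\infty$.*

*(3) Among these subsequent triangles is one, $\Delta^\dagger$, before which all triangles are ascending and no expansion occurs. If $w^\dagger$ is its width, then $\Delta^\dagger$ and all later triangles lie in a vertical strip of width $2w^\dagger$.*

**Proof.** Every vertex differs from $F$ by a rational combination of the initial gaps. Distinct vertices therefore have distinct heights. We build the path in four phases and then check the blocked points. The letters $\mathbf a,\mathbf b$ always denote the current gaps.

**(i) McKinnon contractions.** Make $j$ inside contractions. By (3.4), the first puts both gap ratios in $[\frac1{40},\frac3{40}]$. Thereafter (3.5) applies, and each ratio evolves by
$$t\mapsto\frac{1-2t}{3+2t}.$$
This map is a contraction of $[\frac1{40},\frac13]$ into itself. Its fixed point is
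$$\omega=(\sqrt{33}-5)/4=0.186140\ldots.$$
The triangles remain ascending, and both $x$-gaps are asymptotic to positive multiples of $((1+\sqrt{33})/8)^j$. The triangles lie in $\Delta$ and retain $F$, so $h\le2Sw$.

**(ii) Ten transitional moves.** Consider a reflection followed by four inside contractions. If both gap ratios lie in $(\frac2{15},\frac27)$, then (3.4) applies three times and (3.5) once, and all the triangles are ascending. The total effect is
$$(\mathbf a,\mathbf b)\mapsto\Big(\frac{2\mathbf a+17\mathbf b}{32},\ \frac{15\mathbf b-2\mathbf a}{32}\Big).$$
The smallest right gap contracted in this block is the last one, $(2\mathbf a-7\mathbf b)/16$.

Perform the block twice. Take $x(\mathbf a)$ at the end of phase (i) as the unit of length. As $j\to\infty$ we obtain the following limits, to five decimal places.

| After | $x(\mathbf a)$ | $x(\mathbf b)$ | Last right gap contracted |
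|---|---|---|---|
| phase (i) | 1 | 0.18614 | $(1-3\omega)/2=0.22079$ |
| first block | 0.16139 | 0.02475 | 0.04356 |
| second block | 0.02324 | 0.00152 | 0.00934 |

The ratios in the first two rows lie in $(\frac2{15},\frac27)$, and the $\ell$-ratios have the same limits. Thus for large $j$ both blocks behave as described, and $h\le3Sw$ throughout.

**(iii) Leaving the ascending triangles.** Repeat the following rule, stopping when $\ell(\mathbf b)<0$:

> If $x(\mathbf b)<x(\mathbf a)/2$, reflect. Otherwise make an inside contraction and label the gaps by (3.4).

Both $x$-gaps stay nonnegative, and no two reflections are consecutive. A contraction multiplies $w$ by at most $\frac23$. If its result is ascending, it also multiplies $h$ by at most $\frac23$. It multiplies the area by exactly $\frac12$. Since $\frac49<\frac12$ and the area is at most $wh/2$, the process stops. Call its last triangle $\Delta^\dagger$. There we have
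$$\ell(\mathbf b)<0<\ell(\mathbf a+\mathbf b).$$

To bound $h/w$, write the sum of the gaps at the start of this phase as $\alpha\mathbf a+\beta\mathbf b$. Initially $\alpha=\beta=1$. A reflection interchanges $\alpha$ and $\beta$, and a contraction replaces them by $(\alpha+\beta/2,\,2\beta)$. Hence $\alpha/\beta\in[\frac12,2]$ throughout. Applying $x$ and $\ell$ to this representation shows that $h/w$ is at most twice its initial value while the triangles are ascending. So $h\le6Sw$ for those triangles, and $h\le12Sw$ for $\Delta^\dagger$.

**(iv) Turning.** Translate and rescale so that the base $O$ of $\Delta^\dagger$ has $x=\ell=0$ and $w^\dagger=1$. Put $t=x(\mathbf a)\in[0,1]$ and $N=O+\mathbf a+\mathbf b$. The worst vertex is now $O+\mathbf a$, and
$$x(\mathbf r)=1-t,\qquad \mathbf e=O+\tfrac12(3\mathbf b-\mathbf a),\qquad x(\mathbf e)=\tfrac32-2t.$$
Expand if $x(\mathbf e)\ge-0.01$, and otherwise reflect. Let $Q$ be the new vertex and put $s=x(Q)$. Then $\ell(Q)<0$. After a reflection, $0\le s<0.245$. After an expansion, $-0.01\le s\le1.5$ and $\ell(Q)<-\ell(N)/2$.

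Put
$$M=\tfrac12(O+Q),\qquad N_n=M+2^{-n}(N-M),\qquad m_n=x(N_n-M)=2^{-n}(1-s/2).$$
While $\ell(N_n)>0$, the worst vertex of $(Q,O,N_n)$ is $N_n$. The reflection and expansion points then have $x$-coordinates $s/2-m_n$ and $s/2-2m_n$, and an inside contraction produces $N_{n+1}$. Starting with $n=0$, apply the first relevant instruction:

- If $\ell(N_n)<0$, stop.
- If $m_n>0.52s_+$, contract and continue.
- If $2m_n>0.52s_+$, reflect and stop.
- Otherwise expand and stop. This can occur only for $n=0$.

The procedure ends because $\ell(M)<0$. In its last triangle, $O$ is worst. We check that this is a launch triangle.

After a final reflection or expansion, the $x$-coordinates from worst to best are $(0,s,x_2)$ with $s>0$ and $x_2\ge-s/50$, which suffices. Otherwise they are $(0,x(N_n),s)$, which suffices if $s\ge0$. If $s<0$, then $\ell(N-M)<5|\ell(M)|$, so $n\le3$. Therefore
$$x(N_n)\ge\tfrac18+\tfrac7{16}s>0.12>11|s|,\tag{3.6}$$
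as required.

All triangles in this phase lie in $-0.03\le x\le1.5$, which proves (3). While $N_n$ is worst, $h\le2\ell(N_n-M)$ and $w\ge m_n$. The quotient of these bounds is independent of $n$. It is at most 16 times the value of $h/w$ for $\Delta^\dagger$, since $m_0\ge\frac14$ and the first move at most doubles the height. The final move costs at most another factor of 4. In the original units, $h\le768Sw$.

Statement (2) now follows. The widths in phase (iii) decrease geometrically, the heights are bounded by a fixed multiple of the widths, and $O$ remains a vertex throughout phase (iv).

**The blocked points.** Call $\xi-x(\mathbf z)$ the *clearance* of a blocked point $\mathbf z$. The base never moves right in phases (i)–(iii), so the wall is attained in phase (iv). We work backward.

In phase (iv), suppose that the first move is a reflection. Its blocked point has $x<-0.01$, whereas $\xi\ge-s/50>-0.005$. Its clearance exceeds $w/200$.

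Every later blocked point has $x=s/2-m$, where $m>0.52s_+$ is $m_n$ or $2m_n$. Suppose that $s\ge0$. The width is then less than $3m$, and any reflection point finally accepted has $x\ge s/2-m/2$. So the clearance is at least
$$m-\max(s/2,\,m/2)\ge m/26\ge w/78.$$
If $s<0$, then $\xi=s$. The clearance is $x(N_n)>0.12$ by (3.6), while $w\le1.01$.

In phase (iii), each reflection is at most half as long as the preceding one. Let $L$ be the length of the next reflection in this phase, counting the present move, with $L=0$ if there is none. The distance $D$ from the current base to the wall satisfies
$$D\le2L+0.03w.\tag{3.7}$$
At a reflection, $L=x(\mathbf b)$, and (3.3) gives clearance at least $x(\mathbf a)/2-0.03w\ge0.3w$. At a contraction, $L\le x(\mathbf b)/2-x(\mathbf a)/4$ and $L\le x(\mathbf a)/2$. Hence
$$x(\mathbf b)-2L\ge\max\{x(\mathbf a)/2,\ x(\mathbf b)-x(\mathbf a)\}\ge w/5,$$
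and the clearance is at least $0.17w$.

For phase (ii), return to the units of the table. Adding the two reflection lengths to (3.7) as needed gives the following bounds for large $j$.

| Moves | $D$ is less than | Blocked points lie left of the base by more than |
|---|---|---|
| second block, contractions | 0.004 | 0.009 |
| second block, reflection | 0.029 | 0.12 |
| first block, contractions | 0.029 | 0.043 |
| first block, reflection | 0.215 | 0.87 |

All widths here are less than $1.2$, so these clearances suffice.

In phase (i) we also have $D<0.215$, which is less than $0.98$ times the last right gap contracted. For large $j$, that gap is the smallest one contracted in the phase. Each clearance is therefore at least $x(\mathbf b)/50$. Since $x(\mathbf b)\ge w/41$, this proves (1). ∎

## 4. A Smooth Strictly Convex Counterexample in Dimension 2

**Theorem 4.1. (Convergence to a nonstationary point.)** *There is a $C^\infty$ function $\varphi$ on $\mathbb R$, vanishing to infinite order at $0$ and with $\varphi''(x)>0$ for $x\ne0$, with the following property. The function*
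$$f(x,y)=\varphi(x)+y+y^2$$
*belongs to $\mathcal S$ and has minimizer $(0,-\frac12)$. From some nondegenerate triangle, the standard Nelder-Mead algorithm produces triangles $\Delta_k$ converging to $(0,0)$. The run is strict and has infinitely many expansions. For some $C$ and all $k\ge1$,*
$$C^{-1}k^{-2}\le\operatorname{diam}\Delta_k\le Ck^{-2},\qquad \operatorname{area}\Delta_k\le Ce^{-k/C}.$$

We first construct finite pieces of the run for piecewise linear functions. We then show that they can be chosen uniformly, join them, and smooth the function.

### 4.1. Finite stages

Fix $\varepsilon=10^{-5}$. Let $\mathcal G(\zeta)$ be the set of nondecreasing functions on $\mathbb R$ that vanish on $(-\infty,\zeta]$ and have Lipschitz constant at most $4\varepsilon$. These functions will represent the bends added later in the construction.

A *normalized* triangle is one that is regular for $y$, with $\mathbf q_0=(0,0)$ and $d=\sigma=1$. The normalized triangles form a compact set, parametrized by $(s_x,s_\ell)$.

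A *stage* for a normalized triangle $\Delta$ consists of a finite sequence of moves and vertex orderings leading to a triangle $\Delta'$, a number $\zeta$, and a sum of at most two terms
$$P(x)=\sum_\nu\kappa_\nu(x-\xi_\nu)_+,\qquad \kappa_\nu>0,\quad\sum_\nu\kappa_\nu\le2.$$
We require the following.

- **(S1)** For every $g\in\mathcal G(\zeta)$, the sequence is a strict run for $y+P(x)+g(x)$.
- **(S2)** $\Delta'$ is regular for $y+\sum_\nu\kappa_\nu(x-\xi_\nu)$, with slope $\sigma'<\varepsilon$.
- **(S3)** If $\Delta'$ has size $d'$ and leftmost vertex $\mathbf q_0'$, then $4<\xi_\nu<x(\mathbf q_0')$ and $\zeta<x(\mathbf q_0')+4d'$. Every point used, except $\mathbf q_0$, has $x>0$.

The stage is *widening* if $d'>1$, and *narrowing* if $d'<\frac12$.

**Lemma 4.2. (Existence of stages.)** *Every normalized triangle $\Delta$ has a widening stage and a narrowing stage. Each contains expansions and ends in a central triangle.*

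*Moreover, there is an ordered triangle $T$, depending only on $\Delta$, such that for every $\delta>0$ the narrowing stage can be chosen as follows. It has $d'<\delta$, passes through $T$, continues with inside contractions, and afterward uses only points within $\delta$ of the best vertex of $T$.*

**Proof.** Consider the expansions from $\Delta$ with objective $y$. All $x(\mathbf u_n)$ are positive, and
$$-\frac{y(\mathbf u_n)}{x(\mathbf u_n)}\longrightarrow\sigma_\infty=\frac{s_\ell-\lambda'}{s_x-\lambda'}\in(0.6,\,1.75).$$
Lemma 3.1, with $n$ large and $\zeta=x_{n+2}$, gives a widening stage.

*The narrowing moves.* Put $S_0=\varepsilon/(2000C_1)$. Choose
$$K\in[\sigma_\infty+S_0/2,\ \sigma_\infty+S_0]$$
so that the values of $\ell=y+Kx$ on $\mathbf u_0,\mathbf u_1$ are linearly independent over $\mathbb Q$. This excludes only countably many $K$, since $s_x\ne s_\ell$.

Fix a large $k$, and put $\mathbf u=\mathbf u_k$, $\mathbf v=\mathbf u_{k+1}$ and $F=\mathbf q_{k+2}$. We may assume that $0<\ell\le2S_0x$ on both $\mathbf u$ and $\mathbf v$, that $x(\mathbf u)<x(\mathbf v)$, and that $-y(\mathbf v)>0.6\,x(\mathbf v)$.

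Make $k$ expansions, one reflection, and one outside contraction. The last two moves produce the vertices $F+\mathbf u$ and $F+\frac34\mathbf u+\frac12\mathbf v$. The resulting triangle $T$ has base $F$ and gaps
$$\mathbf a=\mathbf u,\qquad \mathbf b=\tfrac12\mathbf v-\tfrac14\mathbf u.$$
Both gap ratios tend to $\lambda/2-\frac14=0.593\ldots$ as $k\to\infty$. For our large $k$, Lemma 3.2 therefore applies to $T$, with $S\le2S_0$.

Follow its wall path with $j$ large. Let $\xi$ be the wall, and let $w_*\le2w^\dagger$ be the width of the final launch triangle. Apply Lemma 3.1 to that triangle, taking the least $n\ge n_0$ for which $\lambda^nw_*/C_1\ge2w^\dagger$. Denote the resulting bend by $\kappa(x-\xi')_+$ and the final triangle by $\Delta'$. Then
$$\kappa+\sigma'\le2000C_1S_0=\varepsilon.$$
Also, the wall path from $\Delta^\dagger$ onward lies in $x\le\xi'$. Define
$$P(x)=K(x-\xi)_++\kappa(x-\xi')_+,\qquad \zeta=\max_{\Delta'}x.$$

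Our choice of $n$ gives $\lambda^nw_*=O(w^\dagger)$. Hence, as $j\to\infty$, we have $d'\to0$ and $\xi\to x(F)$, and all points used after the $j$ contractions tend to $F$. The blocked points of those contractions lie to the right of $\mathbf q_k$, because $T$ has width less than $x(\mathbf u+\mathbf v)$. This proves everything except (S1).

*Verification of (S1).* Let $g\in\mathcal G(\zeta)$ and $G(x)=\kappa(x-\xi')_++g(x)$. Then $G$ is nondecreasing and $5\varepsilon$-Lipschitz, and it vanishes for $x\le\xi'$. The objective is
$$f=y+K(x-\xi)_++G(x)=\ell+K(\xi-x)_++G(x)-K\xi.$$

For large $j$, every point used in the first $k$ iterations, except $F$, lies to the left of $\xi$. Also $f(F)\to y(F)$ as $j\to\infty$, uniformly in $g$. These iterations are thus strict expansions.

In the half-plane $x\ge x(F)$, the objective increases strictly along $\mathbf u$ and $\mathbf v$. For large $j$,
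$$f(F+\mathbf u+\mathbf v)-f(F)\le(2S_0+5\varepsilon)\,x(\mathbf u+\mathbf v)<\tfrac12x(\mathbf v)<f(F-\mathbf v)-f(F).$$
At the next iteration $\mathbf r=F+\mathbf u$ and $\mathbf e=F+2\mathbf u+\frac12\mathbf v$. At the one after it, $\mathbf r=F+\mathbf u+\mathbf v$ and the worst vertex is $F-\mathbf v$. By (2.1), these iterations are a strict reflection and a strict outside contraction.

On the triangles of the wall path, $f=\ell+G$ up to a constant. If a triangle is ascending, adding $G$ preserves its ordering. It also preserves $f_r<f_1$ at a reflection and $f_i<f_3$ at a contraction. From $\Delta^\dagger$ onward, $G$ vanishes on the triangles.

It remains to check each blocked point $\mathbf z$. We have $\ell(\mathbf z)\ge\ell(\mathbf p_3)-3h$ and $x(\mathbf p_3)-\xi\le x(\mathbf p_3-\mathbf z)\le3w$. Lemma 3.2 gives $h\le\varepsilon w$, and so
$$f(\mathbf z)-f_3\ge\Big(\frac K{2050}-3\varepsilon-15\varepsilon\Big)w>0.$$
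Thus the wall path is a strict run.

The final expansions use only points with $\xi\le x\le\zeta$. They are strict by Lemma 3.1. ∎

**Lemma 4.3. (Uniform stages.)** *There is an absolute constant $B\ge2$ such that every normalized triangle has a widening stage and a narrowing stage with the following properties. Each contains an expansion, has at most $B$ moves, and uses only points with $|x|,|y|\le B$. Its slack is at least $1/B$ for all $g\in\mathcal G(\zeta)$, and*
$$1/B\le d'\le B,\qquad \sigma'\ge1/B,\qquad x(\mathbf q_0')-\xi_\nu\ge1/B.$$

**Proof.** Fix a stage from Lemma 4.2. As $g$ ranges over $\mathcal G(\zeta)$, its values at the finitely many points used range over a compact set. The slack therefore has a positive minimum.

Now vary $\Delta$, keeping $P$, $\zeta$, the moves and the orderings fixed. The points used vary continuously, and the objectives are uniformly Lipschitz. So (S1) persists in a neighborhood of $\Delta$, with slack bounded below. Condition (S2) persists because $\Delta'$ was central, and the remaining conditions are open. Finitely many such neighborhoods cover the normalized triangles. ∎

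### 4.2. Joining and smoothing the stages

**Proof of Theorem 4.1.**

**(i) The infinite run.** Start with a normalized triangle $T_0$ and $\ell_0=y$. For stage $0$, take any narrowing stage from Lemma 4.2.

Suppose that we have reached $T_m$, regular for $\ell_m$, with leftmost vertex $\mathbf z_m$, size $d_m$ and slope $\sigma_m$. It is normalized in the coordinates
$$\frac{x-x(\mathbf z_m)}{d_m},\qquad\frac{\ell_m-\ell_m(\mathbf z_m)}{\sigma_md_m}.$$
For $m\ge1$, apply a stage from Lemma 4.3 in these coordinates. Choose it to be narrowing if $d_m>\delta_m:=9d_1/(m+2)^2$, and widening otherwise.

Let $P_m$ be the function $P$ of stage $m$, multiplied by $\sigma_md_m$ and expressed in the original variable $x$. Its coefficients sum to at most $2\sigma_m$. Let $\ell_{m+1}$ be the affine function that agrees with $\ell_m+P_m$ to the right of its bends. The stage ends in a triangle $T_{m+1}$ that is regular for $\ell_{m+1}$.

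Since $1<\delta_m/\delta_{m+1}<2$, induction gives, for $m\ge1$,
$$\delta_m/B\le d_m\le2B\delta_m,\qquad \sigma_m/B\le\sigma_{m+1}<\varepsilon\sigma_m.\tag{4.1}$$

Put $f_0=y+\sum_mP_m(x)$. By (S3), at every point used in stage $m$,
$$f_0=\ell_m+P_m+\sum_{n>m}P_n.$$
The last sum is nondecreasing and vanishes for $x\le x(\mathbf z_{m+1})+4d_{m+1}$. Its Lipschitz constant is at most $2\sum_{n>m}\sigma_n\le4\varepsilon\sigma_m$. After normalization it therefore belongs to the class $\mathcal G(\zeta)$ of stage $m$. Hence the stages together form a strict run for $f_0$. For $m\ge1$, the slack in stage $m$ is at least $\sigma_md_m/B$.

**(ii) The limit point.** The bends lie in a bounded interval because $\sum d_m<\infty$. So the functions $\ell_m$ converge to a height function $\ell_\infty$. The difference $\ell_\infty-\ell_m$ depends only on $x$ and has slope at most $3\sigma_m$.

For $m\ge1$, a point used in stage $m$ thus differs from $\mathbf z_m$ by at most $Bd_m$ in $x$, and by at most $4B\sigma_md_m$ in $\ell_\infty$. One such point is $\mathbf z_{m+1}$. Summing with (4.1), we see that the run converges to a point $\mathbf z_\infty$, and that the points of stage $m\ge1$ satisfy
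$$|x-x(\mathbf z_\infty)|\le C_2d_1/m,\qquad|\ell_\infty-\ell_\infty(\mathbf z_\infty)|\le C_2\sigma_md_m.\tag{4.2}$$
Here $C_2$ depends only on $B$.

Take $x-x(\mathbf z_\infty)$ and $\ell_\infty-\ell_\infty(\mathbf z_\infty)$ as new coordinates, again called $x$ and $y$. Up to an additive constant,
$$f_0=y+\sum_{m,\nu}\kappa_{m\nu}(\xi_{m\nu}-x)_+,\qquad\sum_\nu\kappa_{m\nu}\le2\sigma_m,\qquad\xi_{m\nu}<x(\mathbf z_{m+1})<0.$$

**(iii) Smoothing.** By mollifying $t_+$, fix a convex $C^\infty$ function $H$ such that
$$H(t)=t_+\ \text{ for }|t|\ge1,\qquad0\le H(t)-t_+\le1,\qquad0\le H'\le1.$$
Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(x)=e^{-1/x^2}$. For small $\theta>0$, put
$$\Phi(x)=\theta\psi(x)+\sum_{m,\nu}\kappa_{m\nu}\,\theta d_m\,H\Big(\frac{\xi_{m\nu}-x}{\theta d_m}\Big),\qquad f_\theta=\Phi(x)+y+\theta y^2.$$
By Lemma 4.3, we can take $\theta$ so small that, for every $m$, the smoothing intervals of stage $m$ lie to the left of $\mathbf z_{m+1}$. The series then vanishes for $x\ge0$.

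For $n\ge1$, the $n$th derivative of the terms from stage $m$ is bounded by
$$2\|H^{(n)}\|_\infty\,\sigma_m(\theta d_m)^{1-n}.$$
This is summable in $m$, since $\sigma_m\le\varepsilon^m$ and $d_m$ is of order $m^{-2}$. Hence $\Phi$ is $C^\infty$ and vanishes to infinite order at $0$. Moreover, $\Phi\ge\theta\psi$ and $\Phi''\ge\theta\psi''$. It follows that $f_\theta\in\mathcal S$.

We next bound $f_\theta-f_0$ at the points of stage $m$. The constants may depend on stage $0$, but not on $m$ or $\theta$.

- Smoothing the bends of earlier stages has no effect there.
- Smoothing the other bends contributes at most $2\theta\sum_{n\ge m}\sigma_nd_n=O(\theta\sigma_md_m)$.
- The term $\theta y^2$ is $O(\theta\sigma_md_m)$, by (4.2).
- The term $\theta\psi$ is $O(\theta e^{-cm^2})$ for some $c>0$, by (4.2). This is $O(\theta\sigma_md_m)$, by the lower bounds in (4.1).

For small $\theta$, the total is less than half the slack in every stage. Thus $f_\theta$ has the same strict run as $f_0$. Multiplying $f_\theta$ by $\theta$ and taking $\theta y$ as the second coordinate gives the stated form, with $\varphi=\theta\Phi$.

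**(iv) Rates.** Each stage after stage $0$ has between $1$ and $B$ moves, including an expansion. Iteration $k$ therefore belongs to a stage $m$ comparable to $k$. Its triangle has width comparable to $d_m$ and height $O(\sigma_md_m)$. The diameter and area estimates follow from (4.1). ∎

The failure can be confined to any neighborhood of any triangle.

**Corollary 4.4. (Local failure.)** *Let $\Delta$ be a nondegenerate triangle with a prescribed ordering of its vertices, and let $U$ be an open set containing the closed triangle. There is $g\in\mathcal S$ that induces this ordering and whose run from $\Delta$ is strict and converges to a nonstationary point in $U$. Only finitely many points used lie outside $U$, and they are used only as rejected reflection points at inside contractions.*

**Proof.** Choose stage $0$ as in the last part of Lemma 4.2, and start the run at $T$. The initial contractions stay inside $T$. By Lemma 4.2 and (4.2), all points used afterward lie within $C\delta$ of its best vertex in the original coordinates, where $C$ is independent of $\delta$. Map $T$ affinely onto $\Delta$, respecting the ordering, and take $\delta$ small. ∎

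## 5. Failure from Every Rational Starting Triangle

We say that $f\in\mathcal S$ *defeats* a triangle if the best values in the run from that triangle have a limit strictly greater than $\min f$. Every accumulation point of such a run is nonstationary.

**Theorem 5.1. (Simultaneous failure.)** *For every countable family of nondegenerate triangles in $\mathbb R^2$, some $f\in\mathcal S$ defeats every member of the family. In particular, one $f\in\mathcal S$ defeats all nondegenerate triangles with rational vertices.*

We treat the triangles one at a time, changing the function only at levels that earlier runs never reach. The first lemma is the usual smoothed-maximum construction.

**Lemma 5.2. (Replacing a function on a level set.)** *Let $f,g\in\mathcal S$, let $\min f<c'<c$, and let $Z$ be a finite set. There are $\tilde f\in\mathcal S$ and $\tilde g=\alpha+\beta g$, with $\beta>0$, such that*
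$$\tilde f=f\ \text{ on }\{f\ge c\},\qquad f\le\tilde f<c\ \text{ on }\{f<c\},\tag{5.1}$$
*and such that $\tilde f=\tilde g$ on $\{f\le c'\}$ and $\tilde f\ge\tilde g$ on $Z$.*

**Proof.** Put $\eta=(c-c')/4$ and $\alpha=(c+c')/2$. Choose $\beta>0$ so that $|\beta g|\le\eta$ on $Z\cup\{f\le c+1\}$. The function
$$M(s,t)=t+\eta H((s-t)/\eta)$$
is smooth, convex and nondecreasing in each variable. It is at least $\max(s,t)$, with equality when $|s-t|\ge\eta$. Since also $M(s+a,t+a)=M(s,t)+a$, the composition $M(f,\tilde g)$ is strictly convex.

Set $\tilde f=M(f,\tilde g)$ on $\{f<c+1\}$ and $\tilde f=f$ on $\{f>c\}$. The definitions agree on the overlap, so $\tilde f\in\mathcal S$. On the open set $\{f<c\}$ we have $\tilde f\le M(c,\tilde g)=c$, and strict convexity makes this inequality strict. The other assertions follow from the properties of $M$. ∎

**Lemma 5.3. (Defeating one triangle.)** *Let $f\in\mathcal S$, let $c>\min f$, and let $\Delta$ be nondegenerate. Some $\tilde f\in\mathcal S$ satisfying (5.1) defeats $\Delta$.*

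**Proof.** If the run from $\Delta$ never evaluates a point of value below $c$, take $\tilde f=f$. Otherwise let $\mathbf z$ be the first such point, counting the initial vertices as evaluations.

*First we make $\mathbf z$ the minimizer.* Put $E(t)=e^t-t$. For linearly independent $\mathbf a,\mathbf b$, the function
$$g(\mathbf z+\mathbf v)=E(\mathbf a\cdot\mathbf v)+E(\mathbf b\cdot\mathbf v)$$
belongs to $\mathcal S$ and has minimizer $\mathbf z$. Equality of its values at two given distinct points is a nontrivial analytic condition on $(\mathbf a,\mathbf b)$, as the cubic terms show. We can therefore make $g$ injective on the countable set of rational affine combinations of the vertices of $\Delta$. This set contains every possible trial point.

Apply Lemma 5.2 with $f(\mathbf z)<c'<c$, and call the result $\hat f$. Values obtained before $\mathbf z$ are unchanged, so the algorithm still evaluates $\mathbf z$. As the unique minimizer of $\hat f$, this point becomes the best vertex and remains so. By [5, Lemma 5.1], the triangles $\Delta_k$ converge to $\mathbf z$.

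*Next we separate a triangle from its history.* We claim that, for large $k$, every previously evaluated point other than a vertex of $\Delta_k$ has value strictly above $\max_{\Delta_k}\hat f$.

From some iteration $k_1$ onward, $\mathbf z$ is best, no expansion is tried, and all vertices and trial points lie in $\{f<c'\}$. The claim holds for the finitely many points evaluated before $k_1$, because $\max_{\Delta_k}\hat f\to\hat f(\mathbf z)$. Any other point in question is a discarded worst vertex, or a reflection point rejected at a contraction. In either case its value is at least the next worst value, and hence at least $\max_{\Delta_k}\hat f$. Injectivity makes the inequality strict, proving the claim.

*Finally we insert the counterexample.* Fix such a $k$, and choose
$$\max_{\Delta_k}\hat f<c_1'<c_1<c$$
with $c_1$ below the values of all those other points. Apply Corollary 4.4 to $\Delta_k$, with its present ordering and $U=\{\hat f<c_1'\}$. Insert the resulting function into $\hat f$ by Lemma 5.2, using the levels $c_1',c_1$ and taking for $Z$ the points used outside $U$. Call the result $\tilde f$. It satisfies (5.1).

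Among the previously evaluated points, only the vertices of $\Delta_k$ change value. They keep their order and remain below all the others. So the run still reaches $\Delta_k$.

From then on it follows the run of Corollary 4.4. Inside $U$ the comparisons are identical, and raising a value outside $U$ only strengthens an inequality $f_r>f_3$. The run therefore converges to a nonstationary point of $\tilde f$. ∎

**Proof of Theorem 5.1.** List the triangles as $T_1,T_2,\dots$, with repetitions if the family is finite. Start with $F_0=x^2+y^2$ and $c_0=1$.

Given $F_{n-1}$ and $c_{n-1}>\min F_{n-1}$, apply Lemma 5.3 to obtain $F_n$ defeating $T_n$. Let $v_n>\min F_n$ be the limiting best value of that run. Choose
$$\min F_n<c_n<\min\{v_n,\ c_{n-1},\ \min F_n+1/n\}$$
so that $K_n=\{F_n\le c_n\}$ has diameter less than $1/n$.

By (5.1), the sets $K_n$ are nested, so they intersect in a single point $\mathbf z_*$. For $m>n$ we have $F_m=F_n$ outside $K_n$, and $F_n\le F_m\le c_n$ on $K_n$. Hence $F_n$ converges uniformly to a convex function $F_\infty$. This function has bounded level sets, has the unique minimizer $\mathbf z_*$, and is smooth elsewhere. It is strictly convex, because every segment has a subsegment outside some $K_n$, on which $F_\infty$ is not affine.

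After each iteration, the best vertex has the least value evaluated so far. Thus the run of $F_n$ from $T_n$ evaluates only points of value at least $v_n>c_n$. These points lie outside $K_n$, so the run is the same for $F_\infty$. Its limiting value $v_n$ exceeds $\min F_\infty$.

It remains to obtain smoothness at $\mathbf z_*$. Subtract a constant so that $\min F_\infty=0$. Each function $H(nF_\infty-2)$ is smooth on $\mathbb R^2$, because it vanishes near $\mathbf z_*$. Choose $\eta_n>0$ so small that $\eta_nH(nF_\infty-2)$ has $C^n$ norm at most $2^{-n}$ on the disc of radius $n$. Put
$$G(t)=\sum_{n\ge1}\eta_nH(nt-2),\qquad f=G\circ F_\infty.$$
Then $f$ is $C^\infty$. The function $G$ is convex and strictly increasing on $[0,\infty)$, so $f\in\mathcal S$. Composition with $G$ preserves every comparison, and therefore $f$ defeats every $T_n$. ∎

## 6. Conclusions and Open Questions

For strictly convex functions of two variables with bounded level sets, no order of differentiability guarantees that the standard Nelder-Mead algorithm finds the minimizer. Nor does any countable list of starting triangles fixed in advance. The failure in Theorem 4.1 differs from McKinnon's: the best vertex improves infinitely often, and expansions regain almost all the width lost in contractions.

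Our construction needs the curvature of the limiting level curve to vanish to infinite order at the limit point. It therefore leaves open whether the planar algorithm can fail on a real-analytic strictly convex function, or on one with positive definite Hessian. In particular, it does not settle the question in [5] about $x^2+y^2$.

Theorem 5.1 shows that the failing triangles can be dense. We do not know whether they can have positive Lebesgue measure for a function in $\mathcal S$.
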